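# Single-cell time courses can calibrate themselves: recovering network dynamics when every time point is a different batch

Claude

*Autonomous unpublished manuscript*

**Abstract.** Single-cell measurements destroy the cells, so the time points of an experiment are often processed as separate batches. Batch is then completely confounded with time, and a change in any one gene may be an artifact. We prove that this confounding can be resolved without controls or replicates when the cells follow common autonomous deterministic dynamics and are sampled at equal intervals. For a generic linear network with n ≥ 13 genes, correlation matrices at four time points determine the transition matrix, up to the units of the genes and one scalar factor. Three time points leave its spectrum locally unconstrained. For nonlinear networks with n ≥ 2, we allow an unknown smooth increasing distortion of every gene at every time point. If the dynamics satisfy two generic nondegeneracy conditions, n + 2 snapshots of a generic smooth population determine the time-step map and all the distortions, up to one time-independent change of units. Among arbitrary smooth time-step maps this number is optimal even when the distortions are known. Within a finitely parametrized family of dynamics, three snapshots suffice under the same conditions.

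---

Single-cell omics experiments record the distribution of cell states at a few times, and a central task is to infer the network that moves this distribution. Wang, Al-Radhawi, Lauffenburger and Sontag [1] showed that means and covariances at three time points determine a generic linear network of any size. They also asked how many time points nonlinear networks need, and what higher moments contribute.

Their reconstruction compares one snapshot with the next, so it requires all snapshots to be on the same scale. In practice, staining, amplification and capture efficiency vary by gene and by batch [2,3]. Standard corrections adjust the location and scale of each gene [4], or match cell populations shared between batches [5]. Identifiability has been proved for designs in which batches share cell types [6]. When every biological condition has its own batch, technical and biological differences are generally regarded as inseparable [2,3].

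Later theory has enlarged the class of identifiable dynamics. Guan et al. treated linear and gradient stochastic equations [7,8]. Nguyen and Malysheva [9] gave rank conditions for non-gradient drifts, and Yu and Li [10] proved generic identifiability of diffusions observed over a whole time interval. Botvinick-Greenhouse and Yang [11] showed that a diffeomorphism in dimension n is determined by its action on more than 2n + 1 generic densities. All of these results take the measurements to be calibrated across time.

Here we remove that assumption. Autonomy requires the same map to carry each snapshot to the next, and we show that incorrect calibrations generically violate this requirement. The idea of calibrating an instrument from the consistency of its own readings is familiar from computer vision [12] and sensor networks [13]. In the present problem the dynamics are also unknown, and no cell is seen twice. We find that unknown calibration costs exactly one extra time point for covariance-based inference of linear networks with n ≥ 13. It costs none for nonparametric inference from a generic population.

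## Results

### Terminology and problem formulation

Each cell has a state $x\in\mathbb R^n$, with $n\ge2$. Over one sampling interval $\tau$, all cells move by the same smooth diffeomorphism $\Phi$ of $\mathbb R^n$, for example the time-$\tau$ map of a complete vector field. The initial state $x_0$ has density $f$, and $x_k=\Phi^k(x_0)$.

At the $k$th time point the instrument reports
$$y_k=\phi_k(x_k),$$
where the *batch distortion* $\phi_k$ is an unknown diffeomorphism in a class $\mathcal B$. The $k$th *snapshot* is the law of $y_k$. The main example of $\mathcal B$ is the group of *gene-wise* maps, which apply a separate increasing smooth diffeomorphism of $\mathbb R$ to each coordinate.

**Definition 1** *Two models $(\Phi,f,\phi_k)$ and $(\tilde\Phi,\tilde f,\tilde\phi_k)$ with the same snapshots are equivalent if $\psi=\tilde\phi_k^{-1}\phi_k$ is independent of $k$ and $\tilde\Phi=\psi\Phi\psi^{-1}$.*

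Equivalent models differ by a single choice of units. They coincide if the first batch defines the units, that is, if $\phi_0=\tilde\phi_0=\mathrm{id}$.

For a linear network $\dot x=A(x-x_{ss})$, let $V=e^{\tau A}$ and let $\Sigma$ be the initial covariance. Then
$$\Sigma_k=V^k\Sigma (V^k)^T .$$
Unknown gene-wise offsets and positive gains can change the means and variances arbitrarily. What remains of the first two moments is the correlation matrix $C_k(V,\Sigma)$ of $\Sigma_k$. These matrices are unchanged by
$$(V,\Sigma)\mapsto(cDVD^{-1},\,D\Sigma D),\qquad c\ne0,\quad D\text{ positive diagonal}.\tag{1}$$
The scalar $c$ reflects the fact that uniform decay of all genes looks like a uniform drift in gain.

For nonlinear networks we measure the size of a family of maps by counting Taylor coefficients. A set has *dimension at most $d$* if it is covered by countably many smooth images of open subsets of $\mathbb R^d$. The *$r$-jet* of a map at a point consists of that point and the Taylor coefficients through order $r$. A scalar function has $d_r=\binom{n+r}{n}\sim r^n/n!$ such coefficients.

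**Definition 2** *A set of diffeomorphisms is thin if the $r$-jets of its members, at all points, form a set of dimension $o(r^n)$ as $r\to\infty$.*

Gene-wise maps are thin, with dimension $O(r)$. So are maps with arbitrary nonlinear cross-talk in which each channel depends on at most $n-1$ genes, with dimension $O(r^{n-1})$. Every smooth family with finitely many parameters is thin. Composition and inversion of jets are smooth operations, so finite unions, compositions and inverses of thin sets are thin.

**Definition 3** *Let $\mathcal B^\circ=\mathcal B^{-1}\mathcal B\mathcal B^{-1}\mathcal B$, which equals $\mathcal B$ for gene-wise maps.*

1. *$\Phi$ is coupled if none of $\Phi,\dots,\Phi^n$ agrees with a member of $\mathcal B^\circ$ on a nonempty open set.*
2. *$\Phi$ is rigid if $\eta'\Phi=\Phi\eta$ with $\eta,\eta'\in\mathcal B^\circ$ implies $\eta=\eta'=\mathrm{id}$.*

Lemma 10 shows that both conditions are generic.

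Let $\mathcal U_l$ be the Fréchet space of smooth maps $\mathbb R^n\to\mathbb R^l$ that are bounded together with all their derivatives. A property holds for *generic* $u\in\mathcal U_l$ if it holds on a set that is both residual and prevalent. Prevalence is the infinite-dimensional analogue of full Lebesgue measure [14]. A *generic population* has density $f\propto f_*e^u$, where $f_*$ is any fixed positive smooth probability density and $u\in\mathcal U_1$ is generic.

### Main theorems

**Theorem 1** *Let $n\ge13$. There is a nonzero polynomial $q$ such that the following hold whenever $V$ is real and invertible, $\Sigma$ is positive definite, and $q(V,\Sigma)\ne0$.*

1. *Suppose $\tilde V$ is real and invertible, $\tilde\Sigma$ is positive definite, and $C_k(\tilde V,\tilde\Sigma)=C_k(V,\Sigma)$ for $k=0,1,2,3$. Then $(\tilde V,\tilde\Sigma)$ is obtained from $(V,\Sigma)$ by (1).*
2. *Every real monic polynomial of degree $n$ sufficiently close to the characteristic polynomial of $V$ is the characteristic polynomial of some real $\tilde V$ with $C_k(\tilde V,\Sigma)=C_k(V,\Sigma)$ for $k=0,1,2$.*

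*Thus four correlation matrices are necessary and sufficient.*

**Theorem 2** *Let $n\ge2$, let $\mathcal B$ be thin, and let $\Phi$ be coupled and rigid.*

1. *For a generic population $f$, the following holds for all $\phi_0,\dots,\phi_{n+1}\in\mathcal B$. Every model with the same $n+2$ snapshots, with distortions in $\mathcal B$ and with any smooth diffeomorphism $\tilde\Phi$, is equivalent to $(\Phi,f,\phi_k)$.*
2. *For a nonempty open set of populations, the first $n+1$ snapshots do not determine $\Phi$ among smooth diffeomorphisms, even if the distortions are known.*

**Theorem 3** *Let $n\ge 2$, let $\mathcal B$ be thin, and let $\mathcal M$ be a countable union of thin sets of diffeomorphisms. For a generic population $f$, the following hold for any two models $(\Phi,f,\phi_k)$ and $(\tilde\Phi,\tilde f,\tilde\phi_k)$ with dynamics in $\mathcal M$, distortions in $\mathcal B$, and the same snapshots at $k=0,1,2$.*

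1. *If $\Phi$ is rigid, the models are equivalent.*
2. *Suppose $\mathcal B$ is the gene-wise group and $\mathcal M$ is the set of invertible affine maps. If the linear part $V$ of $\Phi$ has no zero entry, then $\tilde V=cDVD^{-1}$ with $c>0$ and $D$ positive diagonal. Two snapshots never suffice for this conclusion.*

**Remark 1** *Suppose, as in Theorem 2 of [1], that the eigenvalues of $A$ and $\tilde A$ have imaginary parts of modulus less than $\pi/(2\tau)$. Then $c>0$ in (1), and principal logarithms give $\tilde A=DAD^{-1}+\gamma I$ for a real $\gamma$. In the units of the first batch, every interaction between distinct genes is therefore determined. Knowing the gain of one gene at two time points fixes $\gamma$.*

**Remark 2** *For Gaussian populations, rank correlations determine $C_k$. Theorem 1 then applies under arbitrary increasing gene-wise distortions, and its second part shows that three complete snapshots are insufficient. The generic populations of Theorem 3 save one time point by being non-Gaussian.*

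To prove Theorem 1, we show that the tangent space to the set of all possible data already determines $V$. This strategy is borrowed from the identifiability theory of tensor decompositions [15]. Theorems 2 and 3 use multijet transversality [16], together with the count of Taylor coefficients that goes back to Hilbert's thirteenth problem.

### Variations of the data in modal coordinates

In this and the next three subsections, matrices may be complex and transposes involve no conjugation. Define
$$\Psi(V,\Sigma,G_1,G_2,G_3)=(G_k\Sigma_kG_k)_{k=0}^3,\qquad G_0=I,$$
where $V$ is invertible, $\Sigma$ is symmetric, and each $G_k$ is diagonal with determinant one. Let $\mathcal E(V,\Sigma)$ be the image of the differential $d\Psi$ at $(V,\Sigma,I,I,I)$.

We compute this space at points of the form
$$V=T\Lambda T^{-1},\qquad\Sigma=TT^T,\qquad\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n),\tag{2}$$
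with the $\lambda_i$ positive and distinct. Write a variation $(Z_k)$ of the data in the *modal coordinates*
$$s_k=\Lambda^{-k}T^{-1}Z_kT^{-T}\Lambda^{-k}.$$
For $i\ne j$, put $\rho_{ij}=\lambda_j/\lambda_i$ and $\kappa_{ij}=1+\rho_{ij}+\rho_{ij}^{-1}>3$. Let $\mathcal N(s)$ be the list of linear forms
$$(s_0-2s_1+s_2)_{ii},\qquad(s_1-2s_2+s_3)_{ii},\qquad\beta_{ij}=(s_3-s_0)_{ij}-\kappa_{ij}(s_2-s_1)_{ij}\quad(i<j).$$

**Lemma 4** *At a point (2), $d\Psi$ maps the variations of $(V,\Sigma)$ bijectively onto $\ker\mathcal N$. A variation $\Delta=(\Delta_1,\Delta_2,\Delta_3)$ of the gains, with $\Delta_0=0$, gives*
$$(s_k^\Delta)_{ij}=\rho_{ij}^k(T^{-1}\Delta_kT)_{ij}+\rho_{ij}^{-k}(T^{-1}\Delta_kT)_{ji},\tag{3}$$
*where $\rho_{ii}=1$.*

**Proof** Write $\delta V=TB\Lambda T^{-1}$ and $\delta\Sigma=TST^T$. The product rule gives
$$(s_k)_{ij}=S_{ij}+\sum_{m=1}^k\left(B_{ij}\rho_{ij}^m+B_{ji}\rho_{ij}^{-m}\right).\tag{4}$$
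For $i=j$, this parametrizes the sequences that are affine in $k$.

For $i\neq j$, the values at $k=0,1,2$ determine $S_{ij},B_{ij},B_{ji}$, because $\rho_{ij}^2\ne1$. The sequence lies in the span of $1,\rho_{ij}^k,\rho_{ij}^{-k}$. That span is the kernel of $\beta_{ij}$, since
$$z^3-1-\kappa_{ij}(z^2-z)=(z-1)(z-\rho_{ij})(z-\rho_{ij}^{-1}).$$
Finally, (3) is the modal form of $Z_k=\Delta_k\Sigma_k+\Sigma_k\Delta_k$. □

### Unequal modal variances isolate the gains

Divide the modes into $I_+=\{1,\dots,6\}$, $I_-=\{7,\dots,n-1\}$ and the last mode $n$. Write $\mathcal N=(\mathcal N',\mathcal N'')$, where $\mathcal N''$ consists of the $\beta_{ij}$ with $i\in I_+$ and $j\in I_-$. Thus $\mathcal N'$ contains all the diagonal forms and all the $\beta_{in}$.

For a fixed invertible $T_0$, put
$$T_\varepsilon=T_0\operatorname{diag}(\varepsilon I_6,\ \varepsilon^{-1}I_{n-7},\ 1).$$
Let $\theta_\varepsilon$ be the point (2) with $T=T_\varepsilon$. Its transition matrix $V=T_0\Lambda T_0^{-1}$ does not depend on $\varepsilon$.

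We also need the polynomial
$$\chi(W,W')=W_{11}W_{22}W'_{12}W'_{21}-W'_{11}W'_{22}W_{12}W_{21}.$$
It vanishes whenever $W'$ is obtained from $W$ by rescaling rows and columns. As in [1], a *signature matrix* is a diagonal matrix with entries $\pm1$.

**Lemma 5** *For $n\ge13$, one can choose $T_0$ and $\Lambda$ with the following properties.*

1. *For all small $\varepsilon>0$, $d\Psi$ is injective at $\theta_\varepsilon$. Moreover, there is a matrix $K_\varepsilon=O(\varepsilon)$ such that $\mathcal N'-K_\varepsilon\mathcal N''$ vanishes on $\mathcal E(\theta_\varepsilon)$.*
2. *$\chi(T_0\Lambda\Theta T_0^{-1},\,T_0\Lambda T_0^{-1})\ne0$ for every signature matrix $\Theta\ne\pm I$.*

**Proof** Let $P$ consist of the rows of $T_0^{-1}$ indexed by $I_+$, and let $Q$ consist of the columns of $T_0$ indexed by $I_-$. By (3),
$$\varepsilon^2\mathcal N''(s^\Delta)=L\Delta+O(\varepsilon^4|\Delta|),\qquad\mathcal N'(s^\Delta)=O(\varepsilon^{-1}|\Delta|),\tag{5}$$
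where, with $\rho=\rho_{ij}$,
$$(L\Delta)_{ij}=(P\Delta_1Q)_{ij}+(\rho+\rho^2)\big(P(\Delta_1-\Delta_2)Q\big)_{ij}+\rho^3\big(P(\Delta_3-\Delta_2)Q\big)_{ij}.\tag{6}$$
Each $\Delta_k$ is diagonal with trace zero. We first find $T_0,\Lambda$ for which $L$ is injective.

Let $\zeta$ be a primitive $n$th root of unity, and let $e_m=(\zeta^{mg})_{g=1}^n$. Take the columns of $Q$ to be the $n-7$ vectors $e_m$ with
$$m\in\mathcal C=\{0,\dots,n-3\}\setminus\{1,3,5,7,9\}.$$
Take the rows of $P$ to be three copies of $e_1^T$ and three copies of $e_2^T$. Since $n\ge13$, we have $\mathcal C+\{1,2\}=\{1,\dots,n-1\}$. In particular $PQ=0$.

Set $\lambda_j=1$ on $I_-$, and let $\lambda_i^{-1}$ take the values $1,2,3$ on each triple of equal rows. The three vectors $(1,\rho+\rho^2,\rho^3)$ for $\rho=1,2,3$ have determinant $34$. So if (6) vanishes, the Fourier coefficients of $\Delta_1$, $\Delta_1-\Delta_2$ and $\Delta_3-\Delta_2$ vanish at the frequencies $1,\dots,n-1$. The trace condition handles frequency zero, and hence $\Delta=0$.

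The left null space of $Q$ has dimension seven. We can therefore perturb $P$ to have rank six, while keeping $PQ=0$ and the injectivity of (6). Let $T_0=[P^+\mid Q\mid q_0]$, where $PP^+=I_6$ and $q_0$ completes the columns of $Q$ to a basis of $\ker P$. Then $T_0$ is invertible, and $P$ is the required block of $T_0^{-1}$. Thus $L$ is injective on a nonempty Zariski-open set of pairs $(T_0,\Lambda)$.

For each $\Theta\ne\pm I$, the inequality in part 2 also defines a nonempty Zariski-open set. To see this, take $\Lambda=I$ and choose $T_0$ so that $T_0\Theta T_0^{-1}$ exchanges the first two coordinates. Then $\chi=-1$. We now choose $(T_0,\Lambda)$ in the intersection of these finitely many open sets, with the $\lambda_i$ positive and distinct.

By (5), the map $\Delta\mapsto\varepsilon^2\mathcal N''(s^\Delta)$ has a left inverse that stays bounded as $\varepsilon\to0$. Hence $\mathcal N'(s^\Delta)=K_\varepsilon\mathcal N''(s^\Delta)$ with $K_\varepsilon=O(\varepsilon)$. Together with Lemma 4, this proves part 1. □

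### The limiting equations have only mirror solutions

Consider the following system of quadratic equations in $(w_0,\dots,w_3)\in(\mathbb C^n)^4$:
$$\mathcal N'\big((w_kw_k^T)_k\big)=0,\qquad w_k^Tw_k=w_0^Tw_0\quad(k=1,2,3).\tag{7}$$
A *solution plane* of such a system is an $n$-dimensional linear subspace on which all its equations hold. A *mirror plane* is a subspace
$$\{(w,\ \sigma_1\Theta w,\ \sigma_2\Theta w,\ \sigma_3w):w\in\mathbb C^n\},$$
where $\Theta$ is a signature matrix and $\sigma_k=\pm1$. On a mirror plane, the matrices $s_k=w_kw_k^T$ satisfy $s_3=s_0$ and $s_2=s_1$, and they all have the same diagonal. So the whole of $\mathcal N$ vanishes there.

**Lemma 6** *The solution planes of (7) are exactly the mirror planes. They have disjoint open neighborhoods in the Grassmannian with the following property. Every system of quadratic forms sufficiently close to (7) has all its solution planes in these neighborhoods, and at most one in each.*

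**Proof** Let $\Pi$ be a solution plane, and fix a mode $i$. The functions $p_k=(w_k)_i$ are linear forms on $\Pi$ whose squares are in arithmetic progression. Any two of the four squares therefore span all four.

Suppose two of the $p_k$ were linearly independent. The squares would then span a two-dimensional space, so any two squares would be independent, and the $p_k$ would be pairwise non-proportional. But the squares of three pairwise non-proportional linear forms are independent. This contradiction shows that the projection of $\Pi$ to mode $i$ has dimension at most one.

Since $\dim\Pi=n$, the plane is a direct sum of $n$ lines $\mathbb Cp^{(i)}\subset\mathbb C^4$, one in each mode. The last equations of (7) give $(p_k^{(i)})^2=(p_0^{(i)})^2$. We may thus take $p_0^{(i)}=1$ and $p_k^{(i)}=\pm1$. The equation $\beta_{in}=0$ reads
$$p_3^{(i)}p_3^{(n)}-1=\kappa_{in}\left(p_2^{(i)}p_2^{(n)}-p_1^{(i)}p_1^{(n)}\right).$$
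Because $\kappa_{in}>3$, both sides vanish. So $p_3^{(i)}$ and $p_1^{(i)}p_2^{(i)}$ are independent of $i$, and $\Pi$ is a mirror plane.

Next, write a mirror plane as $w_k=\Theta_kw$. Nearby planes have the form $w_k=\Theta_k(I+X_k)w$, with $X_0=0$. We linearize in $(X_1,X_2,X_3)$ the condition that (7) holds identically in $w$.

The diagonal forms say that $w_i(X_kw)_i$ is affine in $k$, where $w_i$ now denotes the $i$th entry of $w$. Hence $X_k=kX$ for some matrix $X$. The last equations of (7) make $X$ skew-symmetric. The form $\beta_{in}$ gives
$$(3\pm\kappa_{in})\big(w_i(Xw)_n+w_n(Xw)_i\big)=0\qquad(i<n).$$
Thus $w_i$ divides $(Xw)_i$ for every $i\le n$. So $X$ is diagonal, and therefore zero.

The equations for a solution plane consequently have injective differential at each mirror plane. On a small fixed neighborhood of that plane, every sufficiently $C^1$-close map is injective, and so has at most one zero. The Grassmannian is compact, so a sufficiently close system has no solution plane outside these neighborhoods. □

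### The tangent space gives $V$ up to a sign

**Theorem 7** *Let $n\ge13$. On a nonempty Zariski-open set of pairs $(V,\Sigma)$, $d\Psi$ is injective and the following holds. Suppose $U_0=I$ and $U_1,U_2,U_3$ are invertible matrices such that*

1. *$(U_kSU_k^T)_k\in\mathcal E(V,\Sigma)$ for every symmetric $S$;*
2. *$U_k\Sigma U_k^T=\Sigma_k$ for every $k$;*
3. *$\chi(U_1,U_2U_1^{-1})=0$.*

*Then $U_k=\pm V^k$ for each $k$.*

**Proof** Fix $\varepsilon$ so small that Lemma 5 applies and that the system
$$(\mathcal N'-K_\varepsilon\mathcal N'')\big((w_kw_k^T)_k\big)=0,\qquad w_k^Tw_k=w_0^Tw_0\tag{8}$$
lies in the interior of the set of systems allowed by Lemma 6. All mirror planes solve (8), so they are its only solution planes. Throughout the proof we use the fixed coordinates $w_k=\Lambda^{-k}T_\varepsilon^{-1}v_k$.

For $\theta=(V,\Sigma)$ near $\theta_\varepsilon$, the differential remains injective, so $\mathcal E(\theta)$ varies continuously. We can therefore choose linear forms that vanish on $\mathcal E(\theta)$ and tend to $\mathcal N'-K_\varepsilon\mathcal N''$ as $\theta\to\theta_\varepsilon$. Evaluate them on $(v_kv_k^T)_k$, and add the equations
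$$v_k^T\Sigma_k^{-1}v_k=v_0^T\Sigma^{-1}v_0 .$$
This gives a system $\mathcal Q_\theta$ that tends to (8).

By conditions 1 and 2, the plane $\{(U_kv)_k\}$ solves $\mathcal Q_\theta$. So do the eight *true planes* $\{(v,\pm Vv,\pm V^2v,\pm V^3v)\}$, as one sees from the variation $\delta\Sigma=vv^T$.

Suppose the conclusion fails along a sequence $\theta\to\theta_\varepsilon$. Along a subsequence, the offending planes converge to a solution plane of (8), which is a mirror plane. Then
$$U_1\to\pm T_0\Lambda\Theta T_0^{-1},\qquad U_2U_1^{-1}\to\pm T_0\Lambda T_0^{-1}.$$
Condition 3 passes to the limit, and Lemma 5 gives $\Theta=\pm I$. The limit is therefore also a limit of true planes. Eventually the offending plane and a true plane lie in the same neighborhood from Lemma 6, so they are equal. This is a contradiction.

The conclusion thus holds on a Euclidean neighborhood of $\theta_\varepsilon$ in the complex parameter space. By Chevalley's theorem, the set where it fails is constructible. A Zariski-dense constructible set is dense in the Euclidean topology, so the failure set lies in a proper algebraic subset. □

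### Genericity: a generic density has no thin symmetries

We now turn to nonlinear networks. Write $\gamma^*f=(f\circ\gamma)\,|\det D\gamma|$ for the pullback of a density, and $\gamma_*$ for the inverse operation. The first lemma is a standard form of multijet transversality [14,16].

**Lemma 8** *Consider $m$-tuples of $r$-jets of maps $\mathbb R^n\to\mathbb R^l$ at $m$ distinct points. Let $Z$ be a set of such tuples with dimension less than $mld_r$. For generic $u\in\mathcal U_l$, no tuple of jets of $u$ belongs to $Z$.*

**Proof** Cover $Z$ by countably many sets $g(K)$. Here $g$ is a smooth map into the space of tuples, defined on an open set $O\subset\mathbb R^d$ with $d<mld_r$, and $K\subset O$ is compact. Shrinking $O$, we may assume that all base points of $g(O)$ lie in one ball. The set of $u$ having a tuple of jets in $g(K)$ is closed.

Let $\mathcal P$ be the space of polynomial maps of degree less than $m(r+1)$, multiplied by a fixed cutoff that equals one near this ball. By Hermite interpolation, $\mathcal P$ realizes arbitrary $r$-jets at any $m$ distinct points of the ball.

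For fixed $u$, consider the pairs $(z,p)\in O\times\mathcal P$ such that $u+p$ has the jets $g(z)$. They form a manifold of dimension $d+\dim\mathcal P-mld_r<\dim\mathcal P$. Its projection to $\mathcal P$ has measure zero. The closed set above is therefore nowhere dense and has prevalent complement. Residual sets and prevalent sets are both closed under countable intersections. □

**Lemma 9** *Let $\mathcal T$ be thin. A generic population $f$ has the following properties.*

1. *If $\gamma\in\mathcal T$ and $\gamma^*f=f$ near $x$, then $\gamma(x)=x$.*
2. *Let $a_0,\dots,a_n,b_0,\dots,b_n\in\mathcal T$, and let $\Xi$ be any smooth diffeomorphism. If $a_k^*f=\Xi^*b_k^*f$ near $x$ for all $k$, then the $2n+2$ points $a_k(x)$, $b_k(\Xi x)$ are not all distinct.*

**Proof** The normalizing constant of $f$ cancels from these identities, and the jets of $u$ correspond smoothly and bijectively to those of $f_*e^u$. We may therefore count jets of $f$.

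For part 1, suppose $\gamma(x)\ne x$. The $r$-jets of $f$ at these two points are smooth functions of its Taylor coefficients at $\gamma(x)$ and of the $(r+1)$-jet of $\gamma$ at $x$. They lie in a fixed set of dimension $d_r+o(r^n)$. For large $r$ this is less than $2d_r$, so Lemma 8 excludes it.

For part 2, suppose the points are distinct. Near $a_k(x)$ we have $f=(b_k\Xi a_k^{-1})^*f$. All $2n+2$ jets of $f$ are thus smooth functions of the Taylor coefficients at the $n+1$ points $b_k(\Xi x)$, together with the $(r+1)$-jets of $\Xi$ and of the thin maps. They lie in a fixed set of dimension at most
$$(n+1)d_r+nd_{r+1}+o(r^n)=(2n+1+o(1))\,d_r .$$
For large $r$ this is less than $(2n+2)d_r$, and Lemma 8 applies again. □

### Genericity: dynamics are coupled and rigid

The hypotheses of Theorem 2 hold generically within the smooth conjugacy class of any map that is not locally periodic. Conjugation preserves the phase portrait and the property of being a flow map. The theorem therefore covers multistable, oscillatory and chaotic networks.

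**Lemma 10** *Let $\mathcal B$ be thin, and suppose none of $\Phi,\dots,\Phi^n$ is the identity on a nonempty open set. Put $H=\mathrm{id}+u$. For generic $u\in\mathcal U_n$ with $\sup\|Du\|<1$, the map $H\Phi H^{-1}$ is coupled and rigid.*

**Proof** Suppose $H\Phi^m=\eta H$ on an open set, with $1\le m\le n$ and $\eta\in\mathcal B^\circ$. Choose $z$ in this set with $\Phi^mz\ne z$. The jet of $H$ at $\Phi^mz$ is determined by its jet at $z$ and $o(r^n)$ further parameters. The pair of jets lies in a set of dimension $nd_r+o(r^n)<2nd_r$, which Lemma 8 excludes.

Now suppose $\eta'H\Phi H^{-1}=H\Phi H^{-1}\eta$ with $\eta\ne\mathrm{id}$. Put $z'=H^{-1}\eta H(z)$. We can choose $z$ so that $z'\ne z$, $\Phi^2z\ne z$ and $\Phi z'\ne z'$.

Near $H(z)$, the identity involves the germs of $H$ at $z,z',\Phi z,\Phi z'$. If $\Phi z\ne z'$, then $\Phi z$ differs from the other three points. Otherwise $\Phi z'$ does. In either case we can solve for the jet of $H$ at that point in terms of the remaining jets and $o(r^n)$ parameters. Lemma 8 excludes this as well. So $\eta=\mathrm{id}$, and then $\eta'=\mathrm{id}$. □

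### Proof of main theorems

**Proof of Theorem 1, part 1** Let $Y$ be the complex Zariski closure of the image of $\Psi$. It is irreducible. By Theorem 7, its dimension equals that of the domain of $\Psi$.

The gains $(G_1,G_2,G_3)$ act by linear automorphisms of $Y$, so they preserve its singular locus. If $\Psi(V,\Sigma,I,I,I)$ were always singular, the whole image of $\Psi$ would be singular, which is impossible. Hence, outside a proper algebraic set of pairs $(V,\Sigma)$, the point $y=(\Sigma_k)_k$ is smooth on $Y$ with tangent space $\mathcal E(V,\Sigma)$. Choose a nonzero real polynomial $q$ that vanishes on this exceptional set, on the exceptional set of Theorem 7, and whenever $V$ has a zero entry.

Equal correlation matrices mean that $\tilde\Sigma_k=G_k\Sigma_kG_k$ for positive diagonal matrices $G_k$. Applying (1) to the competing model, we may assume that $G_0=I$ and $|\det\tilde V|=|\det V|$. Then $\tilde\Sigma=\Sigma$, and taking determinants gives $\det G_k=1$.

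Put $U_k=G_k^{-1}\tilde V^k$, so that $U_k\Sigma U_k^T=\Sigma_k$. The linear space
$$\{(U_kSU_k^T)_k:S=S^T\}=\{\Psi(\tilde V,S,G_1^{-1},G_2^{-1},G_3^{-1}):S=S^T\}$$
lies in $Y$ and passes through $y$. It therefore lies in the tangent space $\mathcal E(V,\Sigma)$. Also, $U_1=G_1^{-1}\tilde V$ and $U_2U_1^{-1}=G_2^{-1}\tilde VG_1$ differ by row and column scalings. All three conditions of Theorem 7 hold.

We conclude that $\tilde V=\pm G_1V$ and $G_2^{-1}G_1VG_1=\pm V$. Since $V$ has no zero entry, $G_1$ is scalar. It is positive with determinant one, so $G_1=I$ and $\tilde V=\pm V$. □

**Proof of Theorem 1, part 2** Allow arbitrary diagonal $G_1,G_2$, and consider the polynomial map
$$(V,\Sigma,G_1,G_2)\mapsto\big(\Sigma,\ G_1\Sigma_1G_1,\ G_2\Sigma_2G_2,\ \det(zI-V)\big).$$
Its domain and target both have dimension $n^2+n(n+1)/2+2n$.

Take a vector in the kernel of its differential at $(\Lambda,I,I,I)$, and use the notation of Lemma 4. The first component gives $S=0$. The last gives $B_{ii}=0$, because the $\lambda_i$ are distinct and nonzero. At this point the gains affect only diagonal entries, so (4) gives $B_{ij}=0$ for $i\ne j$. It follows that $\Delta_1=\Delta_2=0$.

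The Jacobian determinant at $(V,\Sigma,I,I)$ is thus a nonzero polynomial, and we include it as a factor of $q$. By the inverse function theorem, we can vary the characteristic polynomial freely while holding the first three components fixed. This holds the three correlation matrices fixed. □

**Proof of Theorem 2, part 1** Put $\psi_k=\tilde\phi_k^{-1}\phi_k$ and $a_k=\Phi^{-k}\psi_k^{-1}$. All possible maps $a_k$, for $0\le k\le n+1$, belong to a thin set that depends only on $\Phi$ and $\mathcal B$. Let $\mathcal T$ consist of the compositions of at most four such maps or their inverses. Take $f$ as in Lemma 9.

Equality of the snapshots says that $\tilde\Phi^k_*\tilde f=a_k^*f$. Hence
$$a_k^*f=\tilde\Phi^*a_{k+1}^*f,\qquad k=0,\dots,n.\tag{9}$$
Write $p_k(x)=a_k(x)$ and $q_k(x)=a_{k+1}(\tilde\Phi x)$. By part 2 of Lemma 9, two of these $2n+2$ points coincide for every $x$. So $\mathbb R^n$ is covered by finitely many closed coincidence sets, and the union of their interiors is dense.

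If $a_i=a_j$ on an open set, with $1\le j-i\le n$, then $\Phi^{j-i}=\psi_j^{-1}\psi_i$ on an open set. This contradicts the assumption that $\Phi$ is coupled. The sets $\{p_i=p_j\}$ and $\{q_i=q_j\}$ with $i\ne j$ therefore have empty interior. Thus a dense set of points $x$ lies in the interior of some set $\{p_i=q_j\}$.

Near such a point, $\tilde\Phi=a_{j+1}^{-1}a_i$. By (9), for every $k$ the map
$$a_{k+1}a_{j+1}^{-1}a_ia_k^{-1}\in\mathcal T$$
preserves $f$ near $a_k(x)$. By part 1 of Lemma 9, it fixes $a_k(x)$. So $a_{k+1}\tilde\Phi=a_k$ on a dense set, and by continuity everywhere. Equivalently,
$$\tilde\Phi\,\psi_k=\psi_{k+1}\Phi,\qquad k=0,\dots,n.\tag{10}$$

Put $\eta_k=\psi_{k+1}^{-1}\psi_k\in\mathcal B^\circ$. Two consecutive instances of (10) give $\eta_{k+1}\Phi=\Phi\eta_k$. Rigidity makes every $\eta_k$ the identity. All the $\psi_k$ are then equal, and (10) is the required equivalence. □

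**Proof of Theorem 2, part 2** Since $\Phi$ is coupled, some point is fixed by none of $\Phi,\dots,\Phi^{n-1}$. Take a small ball $B$ about it such that the sets $\Phi^{-k}B$, $0\le k<n$, have disjoint closures. On $B$, the densities $f_k=\Phi_*^kf$ for $0\le k<n$ can be prescribed independently, up to a common constant.

Choose $f$ so that, in coordinates centered in $B$,
$$R=\big(\log(f_k/f_0)\big)_{k=1}^{n-1}=(x_1^2+x_2^2,\ x_3,\dots,x_n).$$
Then $R$ has a regular level circle in $B$. This remains true under small perturbations of $u$.

On a neighborhood fibered by such circles, define a vector field $X$ of Nambu type [17] by
$$\iota_X(f_0\,dx)=b(R)\,dR_1\wedge\dots\wedge dR_{n-1}.$$
Here $b$ is a nonzero bump function with small support, and we extend $X$ by zero. The form on the right is closed, so $X$ preserves $f_0\,dx$. Its wedge product with each $dR_k$ vanishes, so $X$ preserves $R$.

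The flow $g_s$ of $X$ therefore preserves $f_0,\dots,f_{n-1}$. For small $s\neq0$, the map $\Phi\circ g_s$ differs from $\Phi$ and produces the same densities $f_0,\dots,f_n$. □

**Proof of Theorem 3** Define $\psi_k$ and $a_k$ as above. The maps $a_{k+1}\tilde\Phi a_k^{-1}$ for $k=0,1$ preserve $f$. They lie in a countable union of thin sets that depends only on $\mathcal M$ and $\mathcal B$. By part 1 of Lemma 9, they equal the identity for generic $f$. So (10) holds for $k=0,1$, and rigidity gives part 1 as before.

For part 2, differentiate (10):
$$\tilde V_{ij}\,\psi_{k,j}'(x_j)=\psi_{k+1,i}'\big((\Phi x)_i\big)\,V_{ij}.$$
Since $V_{ij}\ne0$, each ratio $\psi_{k,j}'(x_j)/\psi_{k,l}'(x_l)$ is constant. For $j\ne l$ the variables are independent, so each derivative is constant. Thus $\psi_0,\psi_1,\psi_2$ are affine, with positive diagonal linear parts $G_k$, and
$$\tilde V=G_1VG_0^{-1}=G_2VG_1^{-1}.$$
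Comparing entries shows that $G_1=cG_0$, which gives the claim.

With only two snapshots, we may replace $\Phi$ by $D\circ\Phi$ and $\phi_1$ by $\phi_1\circ D^{-1}$, for any positive diagonal $D$. If $D$ is not scalar, this changes the ratios of the diagonal entries of $V$, which (1) preserves. □

### Recovery from estimated moments

The reconstruction in Theorem 1 is stable under sampling noise. Normalize the parameters so that $|\det V|=1$ and $\Sigma$ has unit diagonal.

**Corollary 11** *Let $(V,\Sigma)$ be a normalized pair obtained by (1) from a pair satisfying the hypotheses of Theorem 1. Suppose the population has finite fourth moments, the distortions are gene-wise affine, and $N$ independent cells are measured at each of four time points. Fit the four sample correlation matrices by least squares over a compact set of normalized pairs containing $(V,\Sigma)$. The fit recovers $(\pm V,\Sigma)$ with error $O_P(N^{-1/2})$.*

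**Proof** Both uniqueness and the injectivity of $d\Psi$ are preserved by (1). A variation that fixes the four correlation matrices satisfies
$$\delta\Sigma_k+\Delta_k\Sigma_k+\Sigma_k\Delta_k=0$$
for some diagonal matrices $\Delta_k$. The normalization gives $\Delta_0=0$, $\delta\Sigma=0$ and $\operatorname{tr}\Delta_k=0$. Injectivity of $d\Psi$ then makes the variation zero.

The correlation map is thus an immersion at $(\pm V,\Sigma)$. By Theorem 1, these are the only normalized pairs with the given correlations. On the compact set, the distance to these two points is therefore bounded by a constant times the discrepancy in the correlations. The central limit theorem completes the proof. □

When the distortions are affine and the population is skewed, third moments give a closed formula. It uses an affine-equivariant frame, in the spirit of invariant coordinate selection [18]. For a centered random vector $z$ with finite third moments and invertible covariance $S$, put
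$$m=\mathbb E[(z^TS^{-1}z)\,z],\qquad M=\mathbb E[(m^TS^{-1}z)\,zz^T]\,S^{-1},\qquad K=[\,m\mid Mm\mid\dots\mid M^{n-1}m\,].$$

**Theorem 12** *Let the dynamics be linear, and let $y_k=D_kx_k+b_k$ with $D_k$ positive diagonal and $D_0=I$. Let $K_k$ be the frame of the centered $k$th snapshot. Suppose $K_0$ is invertible, which holds for generic second and third moments, and the first row of $V$ has no zero entry. Put $W_k=K_kK_{k-1}^{-1}$. Then, for some $c>0$,*
$$V=c\,\operatorname{diag}\left(\frac{(W_2)_{1j}}{(W_1)_{1j}}\right)_{j=1}^{n}W_1 .$$

**Proof** Under an invertible linear map $z\mapsto Wz$, we have $m\mapsto Wm$ and $M\mapsto WMW^{-1}$. Hence $K\mapsto WK$, and so $W_1=D_1V$ and $W_2=D_2VD_1^{-1}$. The diagonal matrix in the formula is then a positive multiple of $D_1^{-1}$.

For genericity, note that $\det K$ is a rational function of the second and third moments. Take independent coordinates with unit variances and distinct positive third moments $\gamma_i$. Then $m_i=\gamma_i$ and $M=\operatorname{diag}(\gamma_i^2)$. So $K$ is an invertible row-scaled Vandermonde matrix, and the rational function is nonzero. □

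## Discussion

Complete confounding of batch with time need not make a time course uninterpretable. Gene-wise distortions can imitate any smooth change in the distribution of one gene, but they leave the dependence between genes intact. Under the assumptions above, the evolution of that dependence determines both the network and the distortions. The required numbers of equally spaced time points are as follows.

| Dynamics and data | Unknown distortion in each batch | Time points |
|---|---|---|
| Generic linear, $n\ge13$; first two moments | Gene-wise gain and offset | 4, sharp |
| Linear, no zero entry in $V$; generic smooth population | Smooth increasing gene-wise map | 3, sharp |
| Finitely parametrized and rigid; generic smooth population | Any thin class | 3 suffice |
| Arbitrary smooth, coupled and rigid; generic smooth population | Any thin class | $n+2$, sharp |

These counts also bear on the questions raised in [1]. A number of time points independent of $n$ suffices for finitely parametrized nonlinear models, whereas arbitrary time-step maps require a number that grows with $n$. Higher moments have a precise value for uncalibrated linear networks: they save one time point and give an explicit reconstruction.

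Some restriction on the distortions is unavoidable. If all diffeomorphisms were allowed, the choice $\tilde\phi_k=\phi_k\Phi^k$ would explain any experiment with no dynamics at all. Thinness nevertheless permits each channel to depend in an unknown nonlinear way on all genes but one.

Several questions remain open. Theorem 1 fails for $n=2$, where exchanging the two genes preserves all correlations, and we have not settled $3\le n\le12$. We give no efficient global algorithm for the four-correlation problem, and no bound on the constant in Corollary 11. Theorems 2 and 3 concern exact distributions. They recover the time-step map, so passing to a vector field requires a condition that rules out aliasing. The competing maps in part 2 of Theorem 2 are not required to be flow maps. Finally, our model omits intrinsic noise, proliferation, and additive measurement noise of unknown variance, and extending self-calibration to these effects is a natural next step.
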